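# Optimal Randomized Spectral Co-Clustering of Directed Networks by Adaptive Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization is a standard way to reduce the cost of co-clustering a large directed network. For the stochastic co-block model, Guo, Qiu, Zhang and Chang proved polynomially small misclustering rates for one algorithm based on random projection and one based on random sampling. We make both sketches adaptive and obtain exponentially small rates with optimal exponents. For projection, two passes over the adjacency matrix attain the full-data minimax exponent. In a sparse model with fixed relative parameters, a bounded number of matrix-vector products attains any fixed fraction of it. One linear sketch cannot do this unless it is comparable in size to the whole graph. For sampling, we determine the exact minimax exponent when a fraction $p$ of the entries may be inspected. In the four-parameter model with $K$ clusters, $p=1/K$ already attains the full-data exponent, whereas every non-adaptive scheme loses a factor $p$. The upper bounds allow growing and unequal numbers of clusters, unbalanced sizes, rank deficiency, and degrees far below $\log n$.

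## 1 Introduction

In a directed network, nodes that send edges alike need not receive edges alike. Co-clustering therefore looks for two partitions, one of the rows and one of the columns of the adjacency matrix $A\in\{0,1\}^{n\times n}$. The spectral method of Rohe et al. (2016) finds them from the leading singular vectors of $A$, which are expensive to compute for large networks.

Guo et al. (2020) proposed two faster variants. RP-SCC multiplies $A$ by Gaussian test matrices and applies power iterations. RS-SCC keeps each entry with probability $p$. Their main theorems bound the proportion of misclustered nodes under the stochastic co-block model (ScBM). In the four-parameter model with $K$ clusters and maximal edge probability $\alpha\gtrsim\log n/n$, the bounds are $O(K^2/(n\alpha))$ and, for $p>1/2$, $O(K^2/(pn\alpha))$.

This paper determines the best accuracy that each kind of access to $A$ permits. Its contributions are the following.

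- We give a projection algorithm that makes two passes and attains the minimax exponent of the fully observed model (Theorem 1). We prove that a single compressive linear sketch cannot (Theorem 4).
- We give a sampling algorithm that takes a second look at doubtful nodes. With uniform sampling, it has an exponential rate under the separation condition used for RS-SCC (Theorem 2).
- With sampling rates chosen by a linear program, this algorithm is optimal among all adaptive schemes with the same budget, including the constant in the exponent (Theorems 3 and 5).

### 1.1 Related works

When all of $A$ is available, the optimal exponent is a Chernoff information. It is attained by a spectral start followed by likelihood refinement (Abbe and Sandon, 2015; Zhang and Zhou, 2016; Gao et al., 2017; Zhou and Amini, 2020; Zhou, 2026). We use the same template. Clustering a subsample and extending the labels by voting appears in Yun et al. (2014), Mixon and Xie (2020), and Abdalla and Bandeira (2021).

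For projection, the closest work is Zhang and Tang (2022). They prove exact recovery by a Gaussian randomized SVD after order $\log n/\log(n\alpha)$ passes, and give conditions under which this threshold is sharp for that procedure. We need two passes at every sparsity level covered by Theorem 1. Our first test matrix is not Gaussian. It uses the power-sum decoding of Eppstein and Goodrich (2011), in the spirit of the graph sketches of Ahn et al. (2012). Recovery from one fixed one-sided product is studied by Davison and Ward (2026), and lower bounds for such aggregated data are the subject of arXiv:2612.10942. Theorem 4 covers every linear map of a given size, including simultaneous left and right products.

For sampling, the closest work is Yun and Proutière (2019). They treat undirected models with a fixed number of clusters, in which a pair can be sampled repeatedly with independent outcomes. The Kullback–Leibler linear program and its change-of-measure lower bound are their ideas. Here there is only one graph, so the information about a node can be exhausted, and the exponent saturates. We also allow the numbers of clusters to grow, and use at most three rounds. Basu et al. (2026) show that targeting uncertain vertices helps exact recovery with a noisy vertex oracle. Our second look is a version of the two-phase test of Lalitha and Javidi (2016).

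**Table 1.** The four-parameter ScBM, with full-data exponent $I\asymp n\alpha/K$. Additive terms $n^{-\nu}$ are omitted. The conditions for our results are given in Section 4.

| Method | Access | Misclustering rate |
|---|---|---|
| RP-SCC (Guo et al.) | a power of $n$ passes | $O(K^2/(n\alpha))$ |
| Zhang and Tang | order $\log n/\log(n\alpha)$ passes | exact recovery at large degree |
| Theorem 1 | two passes | $e^{-(1-o(1))I}$ |
| RS-SCC (Guo et al.) | $pn^2$ entries | $O(K^2/(pn\alpha))$ |
| Any non-adaptive sampling | $pn^2$ entries | at least $e^{-(1+o(1))pI}$ |
| Theorem 3 | $pn^2$ entries | at most $e^{-(1-o(1))\min\{1,pK\}I}$ |

Section 2 describes the algorithms and Section 3 states their guarantees. Section 4 discusses optimality and extensions, and Section 5 concludes. The main proofs are in the appendix.

## 2 Adaptive randomized spectral co-clustering

There are $K^y$ row clusters and $K^z$ column clusters, with $2\le K^y\le K^z$. The algorithms are given these numbers and an interval $[\alpha/\kappa,\alpha]$ containing the edge probabilities. We describe the treatment of rows; columns are treated symmetrically. Put $\psi(a)=\log(1+e^a)$. For $\theta\in\mathbb R^n$ and a set $J$ of columns, the *score* of row $i$ is
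$$\ell_i(\theta;J)=\sum_{j\in J}\{A_{ij}\theta_j-\psi(\theta_j)\}.$$

### 2.1 The spectral pilot

Both methods apply the following routine to a small sample $X$ with $n$ columns.

- *Step 1:* Draw a Gaussian matrix $\Omega$ with $K^y+2$ columns. Let $Q$ be an orthonormal basis for the range of $(XX^\top)^qX\Omega$, where $q$ is a large multiple of $\log n$. Put $\hat X=QQ^\top X$.
- *Step 2:* Run constant-factor approximate $k$-means on the rows and on the columns of $\hat X$, obtaining provisional labels $\tilde g^y,\tilde g^z$.
- *Step 3:* Let $\hat B_{kl}$ be the average of $\hat X$ over the provisional block $(k,l)$, truncated to $[\alpha/\kappa,\alpha]$. Give empty blocks the value $\alpha$. Output the centers $\hat\mu_k=(\hat B_{k\tilde g^z_j})_{j\le n}$.

### 2.2 Two-pass projection-based spectral co-clustering (TP-SCC)

Choose an integer $m\le n/2$ and a prime $N\in(n,2n]$. Put $w=\lfloor6m\alpha\rfloor$.

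- *Step 1 (first pass):* Draw disjoint uniformly random sets $S_1,S_2$ of $m$ rows each. For $b=1,2$, let $(\Gamma_b)_{it}=(i^t\bmod N)\mathbf 1\{i\in S_b\}$, $0\le t\le w$. Compute $A\mathbf 1$, $A^\top\Gamma_1$ and $A^\top\Gamma_2$.
- *Step 2:* Row $j$ of $A^\top\Gamma_b$ gives the size of $\{i\in S_b:A_{ij}=1\}$ and its first $w$ power sums modulo $N$. If the size is at most $w$, recover this set by Newton's identities and root finding in $\mathbb F_N$. This yields the matrix $X_b$ obtained from $A_{S_b*}$ by zeroing the columns with more than $w$ ones and the rows with more than $6n\alpha$ ones.
- *Step 3:* Run the pilot on each $X_b$ to obtain centers $\hat\mu_k^{(b)}$. Match the two lists by nearest neighbors, and put $\hat\theta_k^{(b)}=\operatorname{logit}\hat\mu_k^{(b)}$.
- *Step 4 (second pass):* Compute all the products $A\hat\theta_k^{(b)}$. Give row $i$ the label $k$ maximizing $\ell_i(\hat\theta_k^{(b)};[n]\setminus\{i\})$, where $b=2$ if $i\in S_1$ and $b=1$ otherwise.

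This uses $2w+2K^y+3$ matrix-vector products and $n\operatorname{poly}(K^z,w,\log n)$ further expected time. The power iterations involve only $X_b$. Test vectors with $O(\log n)$-bit entries suffice, because rounding $\hat\theta$ down to multiples of $n^{-2}$ does not affect the proof.

### 2.3 Adaptive-sampling-based spectral co-clustering (AS-SCC)

The inputs are a budget $p\in(0,1]$ and a tolerance $\delta$. Below, $c_0$ is a large constant. The functions $\hat D^y,\hat D^z$ are those in (3.2), computed from $\hat B$ and the provisional cluster sizes $\tilde n_k^y,\tilde n_l^z$.

- *Step 1 (pilot):* Inspect each entry independently with probability $p_0=\delta p$, and let $X^0$ be the matrix of edges found. Run the pilot on $X^0/p_0$, after zeroing the rows and columns in which more than $6p_0n\alpha$ edges were found. Put
$$J_i=\{j\ne i:X^0_{ij}=0\},\qquad \hat\theta_{kj}=\operatorname{logit}\hat\mu_{kj}+\log(1-p_0).$$
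- *Step 2 (design):* The *uniform design* is $\hat x_{kl}=(1-2\delta)p$. The *optimized design* is a maximizer $\hat x$ of $\min\{\hat D^y(x),\hat D^z(x)\}$ over $x\in[0,1]^{K^y\times K^z}$ with $\sum_{k,l}\tilde n_k^y\tilde n_l^zx_{kl}\le(1-2\delta)pn^2$.
- *Step 3 (main sample):* Draw independent uniform $u_i,v_j\in[0,1)$. Inspect $(i,j)$ if $(u_i+v_j)\bmod1<\hat x_{\tilde g_i^y\tilde g_j^z}$. Score row $i$ with each $\hat\theta_k$ on the part of $J_i$ selected in this step. Accept a label if it beats all others by at least $h=(1-12\delta)\hat D^y(\hat x)$.
- *Step 4 (second look):* Let $T$ contain each column independently with probability $p_1=\min\{1,c_0\|\hat x\|_\infty\}$. For each undecided row $i$, inspect its entries in $T$ and choose the label maximizing $\ell_i(\hat\theta_k;T\cap J_i)$.

The uniform design needs two rounds of sampling, since its first two samples can be drawn together. The optimized design needs three.

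The selections in Step 3 are independent within any one row or column, which is all the proofs require. Their number in each provisional cluster can be found by binary search. Hence, once the sampled edges have been extracted, the computation costs $O(K^z\log n)$ per sampled edge plus $n\operatorname{poly}(K^z,\log n)$.

## 3 Theoretical analysis

### 3.1 Preliminaries

**Definition 1 (ScBM; Rohe et al., 2016).** Given labels $g^y\in[K^y]^n$, $g^z\in[K^z]^n$ and a matrix $B$, put $P_{ij}=B_{g_i^yg_j^z}$. The entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i\ne j$, are independent, and $A_{ii}=0$.

The clusters are $G_k^y,G_l^z$, their sizes are $n_k^y,n_l^z$, and the smallest sizes are $n^y_{\min},n^z_{\min}$. Let $\mu_k\in\mathbb R^n$ be the common row of $P$ on $G_k^y$. The loss $L^y$ is the proportion of misclustered rows, minimized over relabelings. Each row quantity has a column counterpart, marked $z$.

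Except in Proposition 1, we assume
$$\alpha/\kappa\le B_{kl}\le\alpha\le1/2.\tag{H1}$$
We assume nothing about the rank of $B$. Fix any $\nu\ge1$. Positive constants $c,C,c_0,c_1$ depend only on $\kappa$ and $\nu$.

Define
$$\Delta^y=\min_{k\ne k'}\frac{\|\mu_k-\mu_{k'}\|_2^2}{\alpha},\qquad \varepsilon^y=\frac{K^yn}{n^y_{\min}\Delta^y},\qquad\varepsilon^z=\frac{K^yn}{n^z_{\min}\Delta^z}.$$
Let $\mathrm{kl}(u,v)$ be the Bernoulli Kullback–Leibler divergence, and let $\varphi_t(u,v)=-\log\{u^{1-t}v^t+(1-u)^{1-t}(1-v)^t\}$. The exponents are
$$I^y=\min_{k\ne k'}\max_{0\le t\le1}\sum_ln_l^z\varphi_t(B_{kl},B_{k'l}),\tag{3.1}$$
$$D^y(x)=\min_{k\ne k'}\sum_ln_l^zx_{kl}\,\mathrm{kl}(B_{kl},B_{k'l}),\qquad D^z(x)=\min_{l\ne l'}\sum_kn_k^yx_{kl}\,\mathrm{kl}(B_{kl},B_{kl'}),\tag{3.2}$$
$$D^*(p)=\max\Big\{\min\{D^y(x),D^z(x)\}:\ x\in[0,1]^{K^y\times K^z},\ \sum_{k,l}n_k^yn_l^zx_{kl}\le pn^2\Big\}.\tag{3.3}$$
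Write $D^y$ for $D^y(x)$ at $x\equiv1$. Lemma 2 in the appendix shows that $I^y\asymp D^y\asymp\Delta^y\le n\alpha$.

The next lemma connects these quantities with those of Guo et al.

**Lemma 1.** *Let $P=\bar U\bar\Sigma\bar V^\top$ be a compact SVD with smallest singular value $\gamma_n$. Let $\tau$ be the least distance between rows of $\bar U$ from different clusters. Then $\Delta^y\ge\tau^2\gamma_n^2/\alpha$, and likewise for columns.*

This follows from $\|P_{i*}-P_{i'*}\|_2=\|(\bar U_{i*}-\bar U_{i'*})\bar\Sigma\|_2$. Thus their conditions (C4), (C5), (C6) and (C7) bound $\varepsilon^y$, $\varepsilon^z$, $\varepsilon^y/p$ and $\varepsilon^z/p$, respectively.

### 3.2 Performance of TP-SCC in ScBMs

**Theorem 1.** *Suppose that (H1) holds and that, for a sufficiently small $c_1$,*
$$\frac{n\log n}{c_1n^y_{\min}}\le m\le\frac n2,\qquad\delta:=\sqrt{\varepsilon^yn/m}\le c_1.\tag{H2}$$
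*Then TP-SCC satisfies*
$$\mathbb EL^y\le\exp\{-(1-C\delta)I^y\}+n^{-\nu}.$$
*The analogous statement holds for columns.*

The number of products is $O(K^y+n\alpha\varepsilon^y/\delta^2)$. If $\alpha\le1/\log n$, the lower bound on $m$ in (H2) follows from the bound on $\delta$.

Suppose in addition that $B/\alpha$ is fixed with distinct rows and columns, and that the cluster proportions are fixed. Then $n\alpha\varepsilon^y=O(1)$. So $O(\delta^{-2})$ products attain a fraction $1-C\delta$ of the optimal exponent as soon as $n\alpha$ exceeds a constant depending on $\delta$. Weaker signals require a wider first sketch, but no further pass.

### 3.3 Performance of AS-SCC in ScBMs

**Theorem 2.** *Suppose that (H1) holds and that, for a sufficiently small $c_1$,*
$$\delta\le c_1,\qquad\varepsilon^y/p\le c_1\delta^3.\tag{H3}$$
*Then AS-SCC with the uniform design, run for the rows, inspects at most $pn^2$ entries in expectation, and*
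$$\mathbb EL^y\le\exp\big\{-(1-C\delta)\min\{I^y,pD^y\}\big\}+n^{-\nu}.$$
*The analogous statement holds for columns. If both conditions hold, the two sides together stay within the same budget.*

Theorem 5 will show that no non-adaptive scheme has an exponent above $pI^y$. The second look replaces this by $pD^y$, up to the full-data limit. Optimizing the design gains more. Let $n_{\min}$ and $\Delta$ be the minima over the two sides, and put
$$\Lambda=\min\Big\{\frac1p,\frac{n^2}{n^y_{\min}n^z_{\min}}\Big\},\qquad\varepsilon^*=\frac{\Lambda K^zn}{p\,n_{\min}\Delta},\qquad E^*(p)=\min\{I^y,I^z,D^*(p)\}.$$

**Theorem 3.** *Suppose that (H1) holds, $\delta\le c_1$ and $\varepsilon^*\le c_1\delta^3$. Then AS-SCC with the optimized design inspects at most $pn^2$ entries in expectation, and*
$$\mathbb E(L^y+L^z)\le\exp\{-(1-C\delta)E^*(p)\}+n^{-\nu}.$$

For boundedly many clusters of comparable sizes, $\varepsilon^*\to0$ is equivalent to $E^*(p)\to\infty$. By Theorem 5, this is necessary for consistency.

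## 4 Discussions

**On the necessity of a second pass.** The *four-parameter ScBM* has $K^y=K^z=K$, with $B_{kk}=\alpha$ and $B_{kl}=\beta=(1-\lambda)\alpha$ for $k\ne l$. We keep $\lambda\in(0,1)$ fixed.

**Theorem 4.** *Take this $B$ with $K=2$, $\alpha\le1/8$ and $n\ge2$, and let all $2n$ labels be independent and uniform. Let $\mathcal L$ be a linear map that takes at most $e^{nb}$ values on $\{0,1\}^{n\times n}$. It may be random, provided it is independent of the labels and of $A$. Every estimator based on $(\mathcal L,\mathcal L(A))$ satisfies*
$$\mathbb EL^y\ge\frac1{16}\exp\Big\{-C_\lambda\Big(\frac b{\log(1/\alpha)}+n\alpha^2\Big)\Big\}.$$

Suppose $\alpha\to0$ and $n\alpha\to\infty$. An exponent of order $n\alpha$ then requires $nb\gtrsim n^2\alpha\log(1/\alpha)$, which is the order of the entropy of $A$.

For example, $w$ non-adaptive products of $A$ or $A^\top$ with $O(\log n)$-bit vectors have $b=O(w\log n)$. If $\alpha\le n^{-1/2}$, their error is at least $e^{-O(w)}$. One pass thus needs $\Omega(n\alpha)$ products to do what two passes do with $O(1)$.

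**On the optimal misclustering rate.** Fix $B$ and cluster sizes with $n_{\min}\ge2$. Let $\mathcal P$ be the set of labelings whose cluster sizes differ from these by at most one.

A *scheme with budget $p$* inspects entries sequentially, at most $pn^2$ of them in expectation under each member of $\mathcal P$. It may know $B$ and has unlimited computing power. It is *non-adaptive* if the inspected set is independent of $A$.

**Theorem 5.** *Suppose that (H1) holds.*

*(1) Every scheme with budget $p$ satisfies*
$$\sup_{\mathcal P}\mathbb E(L^y+L^z)\ge\frac{n_{\min}}{20n}e^{-D^*(p)}.$$

*(2) Every non-adaptive scheme with budget $p$ satisfies*
$$\sup_{\mathcal P}\mathbb EL^y\ge\frac{n^y_{\min}}{10n}\exp\{-pI^y-C\sqrt{pI^y}\},$$
*and likewise for columns. With $p=1$, this applies to every estimator.*

If $\varepsilon^*\to0$, the prefactors are negligible on the exponential scale, and the exponents vary over $\mathcal P$ by a factor $1+o(1)$. Letting $\delta\to0$ slowly in Theorem 3, we conclude that the minimax risk with budget $p$ is
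$$\exp\{-(1+o(1))E^*(p)\},$$
up to the additive term $n^{-\nu}$. Part (2) shows in the same way that the exponent of Theorem 1 is optimal.

**On the comparison with the state of the art.** Consider the four-parameter ScBM with equal cluster sizes. Then
$$\varepsilon^y=\frac{K^3}{2n\alpha\lambda^2},\qquad I=I^y=I^z=\frac{2n}K\varphi_{1/2}(\alpha,\beta).$$
Theorems 1, 2 and 3 apply with $\delta\to0$ when $K^3$ is $o(n\alpha)$, $o(pn\alpha)$ and $o(pn\alpha/\Lambda)$, respectively.

By concavity and symmetry, (3.3) has a maximizer equal to some $u$ on the diagonal and some $v$ off it. The objective is $(n/K)\{u\,\mathrm{kl}(\alpha,\beta)+v\,\mathrm{kl}(\beta,\alpha)\}$, and the budget is $u+(K-1)v\le pK$. Since $\mathrm{kl}(\alpha,\beta)\ge\mathrm{kl}(\beta,\alpha)$, the choice $u=pK$, $v=0$ is optimal for $p\le1/K$. Jensen's inequality gives $\mathrm{kl}(\alpha,\beta)\ge2\varphi_{1/2}(\alpha,\beta)$. Therefore, for all $p$,
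$$E^*(p)=\min\{I,\ pn\,\mathrm{kl}(\alpha,\beta)\}\ \ge\ \min\{1,pK\}\,I.$$
So a fraction $1/K$ of the entries gives the same exponent as all of them.

Now take $K=2$, $\alpha=a\log n/n$ and $\beta=b\log n/n$. By Markov's inequality, recovery is exact with probability tending to one if
$$\min\big\{(\sqrt a-\sqrt b)^2/2,\ p\,(a\log(a/b)-a+b)\big\}>1.$$
Since $a\log(a/b)-a+b\ge2(\sqrt a-\sqrt b)^2$, for every $p\ge1/4$ this is the full-data condition $\sqrt a-\sqrt b>\sqrt2$. In the undirected analogue, Guo et al. require $\sqrt a-\sqrt b>\sqrt{2/p}$.

**On the extension to small or zero entries of $B$.** The lower bound in (H1) is needed only for the sharp constants.

**Proposition 1.** *Assume only $\max_{k,l}B_{kl}\le\alpha\le1$. With the modification in Appendix A.5, TP-SCC has $\mathbb EL^y\le e^{-c\Delta^y}+n^{-\nu}$ under (H2). Uniform AS-SCC has $\mathbb EL^y\le e^{-cp\Delta^y}+n^{-\nu}$ whenever $\varepsilon^y/p\le c$. The same holds for columns.*

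By Lemma 1, where Guo et al. obtain a bound of order $r$, this gives $e^{-cK^y/r}+n^{-\nu}$.

## 5 Conclusion

A small amount of adaptivity makes randomized co-clustering statistically optimal. Two projection passes are sufficient, and one compressive pass is not. Three sampling rounds attain the exact trade-off $E^*(p)$ between inspected entries and accuracy.

These results concern new algorithms under the ScBM. We have not treated the degree-corrected model. We also do not claim that the conditions on the growth of $K^y$ and $K^z$ are the weakest possible.

## Appendix A. Proofs of the upper bounds

We give the proofs for rows. For columns, transpose, keeping $K^y$ as the bound on the rank. Our conditions force $n$ to be large, so each of the finitely many exceptional events below can be given probability at most $n^{-\nu-1}$. Facts (F1)–(F5) are listed in Appendix C.

### A.1 Plug-in likelihood ratios

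Let $\mathrm{kl}^\circ(a,b)$ and $\varphi_t^\circ(a,b)$ be the divergences between Bernoulli laws with means $\psi'(a)$ and $\psi'(b)$.

**Lemma 2.** *Let $a,b,\hat a,\hat b\in[\operatorname{logit}(\alpha/\kappa)-1,\operatorname{logit}\alpha]$ and $t\in[0,1]$. For $\xi\sim\mathrm{Bernoulli}(\psi'(a))$, put*
$$s=\alpha(a-b)^2,\quad r=\alpha(|\hat a-a|+|\hat b-b|)^2,\quad W=\xi(\hat b-\hat a)-\psi(\hat b)+\psi(\hat a).$$

*(1) We have $\mathrm{kl}^\circ(a,b)\asymp s\asymp(\psi'(a)-\psi'(b))^2/\alpha$ and $\varphi^\circ_t(a,b)\asymp t(1-t)s$. Adding $\log(1-p_0)$ to both $a$ and $b$ multiplies each divergence by at least $1-p_0$.*

*(2) We have $\mathbb EW^2\le C(s+r)$ and*
$$|\log\mathbb Ee^{tW}+\varphi_t^\circ(a,b)|+|\mathbb EW+\mathrm{kl}^\circ(a,b)|+|\mathrm{kl}^\circ(\hat a,\hat b)-\mathrm{kl}^\circ(a,b)|\le C(\sqrt{sr}+r).$$

*Proof.* The interval has bounded length, and $\psi'\asymp\psi''\asymp\alpha$ within any bounded distance of it. Taylor's formula gives
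$$\mathrm{kl}^\circ(a,b)=(b-a)^2\int_0^1(1-u)\psi''(a+u(b-a))\,du.$$
The same formula holds for $\varphi^\circ_t$, with $1-u$ replaced by $\min(t,u)(1-\max(t,u))$. Together with $|(\log\psi'')'|\le1$, this proves (1).

The bound on $\mathbb EW^2$ follows from $|W|\le(\xi+\alpha)|\hat b-\hat a|$. Next,
$$\log\mathbb Ee^{tW}=\psi(a+t(\hat b-\hat a))-\psi(a)-t\{\psi(\hat b)-\psi(\hat a)\}.$$
Each of the three differences in (2) vanishes at $(\hat a,\hat b)=(a,b)$. By direct differentiation, each has gradient $O(\alpha(|a-b|+|\hat a-a|+|\hat b-b|))$ in $(\hat a,\hat b)$. Integrating along the segment proves (2). ∎

We use the following notation for a row $i\in G_k^y$ and a competing label $k'$. Put $a_j=\operatorname{logit}\mu_{kj}+\log(1-p_0)$, and define $b_j$ from $\mu_{k'}$ in the same way. For TP-SCC take $p_0=0$. Let $s_j,r_j,W_j$ be as in Lemma 2, with $\hat a=\hat\theta_{kj}$, $\hat b=\hat\theta_{k'j}$ and $\xi=A_{ij}$. Thus $\sum_{j\in J}W_j$ is the score of $k'$ minus the score of $k$.

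Put $\mathrm{kl}_j=\mathrm{kl}(\mu_{kj},\mu_{k'j})$ and $\varphi_j=\varphi_{t^*}(\mu_{kj},\mu_{k'j})$, where $t^*$ maximizes the sum over $j$. With $S=\sum_js_j$ and $\rho=\sum_jr_j$, we have
$$\sum_j\varphi_j\ge I^y,\qquad\sum_j\varphi_j\asymp S\ge c\Delta^y,\qquad\rho\le\frac C\alpha\max_k\|\hat\mu_k-\mu_k\|_2^2.$$

Suppose $\rho\le C\delta^2\Delta^y$. Suppose also that, given the pilot, the entries $A_{ij}$, $j\in J$, are independent with means $\psi'(a_j)$. Markov's inequality at $t^*$, Lemma 2 and Cauchy–Schwarz give
$$\mathbb P\Big(\sum_{j\in J}W_j\ge0\ \Big|\ \text{pilot}\Big)\le\exp\Big\{-(1-p_0)\sum_{j\in J}\varphi_j+C\delta S\Big\}.\tag{A.1}$$

### A.2 The pilot

The next argument is standard; compare Zhou and Amini (2019).

**Lemma 3.** *Let $M$ consist of rows of $P$, with at least $m_0\ge1$ from each cluster, and suppose $\|X-M\|_2\le\eta$. With probability at least $1-n^{-\nu-1}$, the pilot's matrix $\hat P=(\hat B_{\tilde g_i^y\tilde g_j^z})$ satisfies $\|\hat P-M\|_F^2\le F:=CK^y\eta^2$.*

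*If also $F\le m_0\alpha\Delta^y/16$, then after relabeling $\|\hat\mu_k-\mu_k\|_2^2\le F/m_0$ for all $k$, and at most $2F/(\alpha\Delta^y)$ provisional row labels are wrong.*

*Proof.* Since $\sigma_{K^y+1}(X)\le\eta$, (F1) gives $\|\hat X-M\|_2\le3\eta$. This difference has rank at most $2K^y+2$, so $\|\hat X-M\|_F^2\le27K^y\eta^2$.

Let $\Pi_y,\Pi_z$ be the orthogonal projections that average over provisional clusters. The matrix $M$ is feasible for both $k$-means problems, so (F2) gives
$$\|\hat X-\Pi_y\hat X\Pi_z\|_F\le\|\hat X-\Pi_y\hat X\|_F+\|\hat X-\hat X\Pi_z\|_F\le C\|\hat X-M\|_F.$$
Truncation can only reduce the distance to $M$. This proves the first claim.

Each true cluster therefore has an estimated center within distance $\sqrt{F/m_0}\le\sqrt{\alpha\Delta^y}/4$. These centers are distinct, so they exhaust the list. Each mislabeled row contributes at least $9\alpha\Delta^y/16$ to $\|\hat P-M\|_F^2$. ∎

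**Lemma 4.** *Let $1\le d\le n$.*

*(1) Consider at most $n$ independent sums of independent Bernoulli variables, each sum having mean at most $d$. With probability at least $1-2^{-25n}$, at most $5n/d$ of them exceed $6d$.*

*(2) Let $X$ be $m\times n$, $m\le n$, with independent Bernoulli entries of mean at most $d/n$. Obtain $X'$ by zeroing the rows and columns with more than $6d$ ones. Then $\|X'-\mathbb EX\|_2\le C\sqrt d$ with probability at least $1-n^{-\nu-1}$, for large $n$.*

*Proof.* A given sum exceeds $6d$ with probability at most $2^{-6d}$. For $k=\lceil5n/d\rceil$, at least $k$ do so with probability at most $(en2^{-6d}/k)^k\le2^{-5dk}$. This proves (1).

For (2), view $X$ as a bipartite graph. Pad it to $3n$ vertices, including one dummy pair with edge probability $d/n$. By (1), at most $10n/d$ vertices are trimmed, so (F3) applies. ∎

### A.3 Proof of Theorem 1

Fix $b$ and put $M=P_{S_b*}$. By (H2) and the Chernoff bound for sampling without replacement, $S_b$ contains at least $m_0=mn^y_{\min}/(2n)$ rows of each cluster, outside an exceptional event.

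Trim $A_{S_b*}$ as in Lemma 4(2) with $d=n\alpha$. The result $X'$ satisfies $\|X'-M\|_2\le C\sqrt{n\alpha}$, since the zero diagonal contributes at most $\alpha$.

The matrix $X_b$ is obtained from $X'$ by zeroing the set $U$ of columns of $A_{S_b*}$ with more than $6m\alpha$ ones. Since $m\alpha=n\alpha\varepsilon^y/\delta^2\ge1$, Lemma 4(1) gives $|U|\le5n/(m\alpha)$. Hence
$$\|X_b-M\|_2\le\|X'-M\|_2+\alpha\sqrt{m|U|}\le C\sqrt{n\alpha}.$$
Lemma 3 now gives
$$\max_k\|\hat\mu_k^{(b)}-\mu_k\|_2^2\le CK^yn\alpha/m_0\le C\delta^2\alpha\Delta^y.$$
If this holds for both values of $b$, the matching in Step 3 is correct.

Given $S_1,S_2$, pilot $b$ is independent of every row outside $S_b$. So (A.1) applies with $J=[n]\setminus\{i\}$. Since $\varphi_i\le C$, summing over competitors gives
$$\mathbb EL^y\le CK^y\exp\{-(1-C\delta)I^y\}+n^{-\nu}.$$
The prefactor is absorbed in the exponent, because $\delta\Delta^y\ge n/(\delta n^y_{\min})$ and the number of clusters is at most $n/n^y_{\min}$. ∎

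### A.4 Proof of Theorems 2 and 3

For Theorem 3, put $H=D^*(p)$, $\varepsilon=\varepsilon^*$ and $K=K^z$. For Theorem 2, put $H=pD^y$ and $\varepsilon=\varepsilon^y/p$, let $K$ be the number of clusters on the side treated, and read $\Lambda=1$, $\Delta=\Delta^y$. In both cases
$$H\ge cp\Delta\ge c\Lambda K/\varepsilon.\tag{A.2}$$
We fix $c_0$ first and then take $c_1$ small.

*The pilot.* We have $p_0n\alpha\ge\delta p\Delta\ge1$. Apply Lemma 4 with $d=p_0n\alpha$, and then Lemma 3 with $\eta^2=Cn\alpha/p_0$. On an event $\mathcal E$ of probability at least $1-n^{-\nu}/2$, for all $k,k'$,
$$\rho\le\frac{C\varepsilon\Delta}{\delta\Lambda}.\quad\text{Hence}\quad\rho\le\delta^2\Delta^y\quad\text{and}\quad\Lambda p\rho\le Cc_1\delta^2H.\tag{A.3}$$
In Theorem 3, moreover, at most $C\varepsilon n_{\min}/(\delta\Lambda)\le\delta n_{\min}/2$ provisional labels are wrong on each side. In both theorems, it follows that $\|\hat x\|_\infty\le2\Lambda p$.

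"Given the pilot" will mean given $X^0$ and the randomness of the routine in Section 2.1. We do not condition on which zero entries were inspected. The entries $A_{ij}$, $j\in J_i$, are then independent with odds $(1-p_0)P_{ij}/(1-P_{ij})$. Their means are therefore $\psi'(a_j)$, as (A.1) requires.

The events $j\notin J_i$, for $j\ne i$, are independent and have probability at most $\delta$. For deterministic weights $0\le w_j\le C$ with sum $\bar w$, Chebyshev's inequality and a direct computation give
$$\mathbb P\Big(\sum_{j\notin J_i}w_j>3\delta\bar w\Big)\le\frac C{\delta\bar w},\qquad\mathbb E\exp\Big(\sum_{j\notin J_i}w_j\Big)\le e^{C+C\delta\bar w}.\tag{A.4}$$

*The design.* Work on $\mathcal E$. For any weights $0\le x_j\le2\Lambda p$, Lemma 2 and (A.3) give
$$\sum_jx_j\,|\mathrm{kl}(\hat\mu_{kj},\hat\mu_{k'j})-\mathrm{kl}_j|\le\delta\sum_jx_j\mathrm{kl}_j+\delta H.$$
In Theorem 2, use constant weights. In Theorem 3, use $x_j=x_{kg^z_j}$ on correctly labeled columns and zero elsewhere. These columns form at least a fraction $1-\delta$ of each true and each provisional cluster. We obtain
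$$\hat D^y(x)\ge(1-2\delta)D^y(x)-\delta H,\qquad D^y(x)\ge(1-2\delta)\hat D^y(x)-\delta H.\tag{A.5}$$
This holds for $x=\hat x$ in Theorem 2. In Theorem 3 it holds on both sides, for all $x$ with $\|x\|_\infty\le2\Lambda p$.

If $x^*$ solves (3.3), then $\|x^*\|_\infty\le\Lambda p$. Also $(1-4\delta)x^*$ is feasible in Step 2, because $(1+\delta)^2(1-4\delta)\le1-2\delta$. Write $\hat D=\hat D^y(\hat x)$. In both theorems, (A.5) yields
$$\hat D\ge(1-7\delta)H,\qquad D^y(\hat x)\ge(1-4\delta)\hat D\ge H/2.\tag{A.6}$$

*Errors in Step 3.* Let $M_j$ indicate that $(i,j)$ is selected in Step 3. Given the pilot, these indicators are independent, with means $x_j\le2\Lambda p$. Put $V=\sum_{j\in J_i}M_jW_j$ and $f_j(t)=\log\mathbb Ee^{tW_j}$, so that $|f_j(t)|\le C$.

Lemma 2 gives $f_j(1-\delta)\le-c\delta s_j+C(\sqrt{s_jr_j}+r_j)\le Cr_j/\delta$. Hence
$$\log\mathbb E\,e^{(1-\delta)V}\le\sum_{j\in J_i}x_j(e^{f_j(1-\delta)}-1)\le C\Lambda p\rho/\delta\le\delta H.$$
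Accepting $k'$ requires $V\ge h$. By (A.6), this has conditional probability at most $e^{-(1-21\delta)H}$. The bound holds whether or not the provisional label of $i$ is correct.

*Errors in Step 4.* We bound the probability that the rule of Step 4 would prefer $k'$, whether or not the row is undecided. On $\mathcal E\cap\{p_1=1\}$, use (A.1) with $J=J_i$, and then average using (A.4). The contribution is at most $Ce^{-(1-C\delta)I^y}$.

On $\mathcal E\cap\{p_1<1\}$, (A.6) and $D^y(\hat x)\le\|\hat x\|_\infty D^y$ give $p_1\ge p_2:=c_0H/(2D^y)$. Lemma 2 and the boundedness of $f_j$ give $e^{f_j(1/2)}-1\le-cs_j+Cr_j$. Put $Z=c\sum_{j\in J_i}s_j-C\delta^2\Delta^y$. The conditional error probability is at most
$$\min\{1,e^{-p_1Z}\}\le e^{-p_2Z}.$$
The number $p_2$ is deterministic, and is less than one if this case occurs. So (A.4) bounds the contribution by $Ce^{-cp_2S/2}$. Since $S\ge cD^y$, this is at most $Ce^{-H}$ when $c_0$ is large.

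Summing over competitors, the expected loss on $\mathcal E$ is at most $CK\exp\{-(1-C\delta)\min(I^y,H)\}$. By (A.2), the prefactor is absorbed in the exponent. This proves both error bounds.

*The budget.* In Theorem 2, call row $i$ *regular* if $\sum_{j\notin J_i}\mathrm{kl}_j\le3\delta\sum_j\mathrm{kl}_j$ for every competitor. In Theorem 3, call it regular if its provisional label is correct and $|G_l^z\setminus J_i|\le3\delta n_l^z$ for every $l$.

By (A.4), the conditions on $J_i$ fail with probability at most $CK/(\delta\Delta)$ and $CK/(\delta n_{\min})$, respectively. Including wrong provisional labels, the expected proportion of irregular rows on $\mathcal E$ is at most $C\varepsilon/(\delta\Lambda)$.

For a regular row, Lemma 2(1) and (A.6) give
$$T_i:=\sum_{j\in J_i}x_j\mathrm{kl}^\circ(a_j,b_j)\ge(1-\delta)(1-4\delta)D^y(\hat x)\ge(1-9\delta)\hat D.$$
Thus $T_i\ge H/2$ and $h\le(1-3\delta)T_i$. By Lemma 2(2) and (A.3), given the pilot,
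$$\mathbb EV\le-(1-2\delta)T_i,\qquad\operatorname{Var}V\le CT_i.$$
Chebyshev's inequality gives $\mathbb P(V>-h)\le C/(\delta^2H)$. Sum over competitors and use (A.2). The expected proportion of undecided rows on $\mathcal E$ is then at most $C\varepsilon/(\delta^2\Lambda)$.

On $\mathcal E$ we have $p_1\le2c_0\Lambda p$. The expected cost of Step 4 for rows is therefore at most
$$Cc_0\varepsilon\delta^{-2}pn^2+n^{2-\nu}\le\delta pn^2/2,$$
where we used $\delta pn\ge\delta p\Delta\ge4$. The same holds for columns. Steps 1 and 3 are shared by the two sides and cost at most $(1-\delta)pn^2$ in expectation. ∎

### A.5 Proof of Proposition 1

Given $A$, let $A^\#_{ij}$, $i\ne j$, be independent Bernoulli variables with means $(\alpha+A_{ij})/4$. Then $A^\#$ follows an ScBM with the same labels and probabilities in $[\alpha/4,\alpha/2]$. Its separation is $\Delta^y/8$.

For sampling, generate $A^\#_{ij}$ when $(i,j)$ is first inspected. Apply Theorem 2 to $A^\#$, with $\delta$ a small constant.

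For projection, recover $X_b$ as before; its norm bound used only $P_{ij}\le\alpha$. Run the pilot on $(\alpha\mathbf 1\mathbf 1^\top+X_b)/4$, truncating to $[\alpha/4,\alpha/2]$. In the scores, replace $A_{ij}$ by $(\alpha+A_{ij})/4$. By Jensen's inequality, the moment generating functions are at most those for $A^\#$. Hence (A.1) and the proof of Theorem 1 apply. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Theorem 4

We first prove an inequality for convex functions, using a coupling in the style of Marton (1996).

**Lemma 5.** *Let $F$ be convex and differentiable on $\mathbb R^n$. Let $z'$ be uniform on $\{\pm1\}^n$, and suppose $\mathbb Ee^{F(z')}=1$. Let $z$ have density $e^F$ with respect to the uniform law. Then $-\mathbb EF(z')\le2\,\mathbb E\|\nabla F(z)\|_2^2$.*

*Proof.* Put $m_j=\mathbb E(z_j\mid z_1,\dots,z_{j-1})$. Using independent coins, flip $z_j$ with probability $(m_jz_j)_+/(1+m_jz_j)\le|m_j|$. Given the earlier coordinates and coins, the result is a fair sign. We may therefore take the resulting vector as $z'$. By convexity,
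$$\mathbb EF(z)-\mathbb EF(z')\le2\sum_j\mathbb E\big(|\partial_jF(z)|\,|m_j|\big)\le2\,\mathbb E\|\nabla F(z)\|_2^2+\frac12\sum_j\mathbb Em_j^2.$$
The quantity $\mathbb EF(z)$ is the relative entropy of the law of $z$ from the uniform law. By the chain rule and Pinsker's inequality, it is at least $\frac12\sum_j\mathbb Em_j^2$. ∎

Condition on $\mathcal L$, and write the labels as signs $y_i,z_j$. Let $e_i$ be the Bayes error for $y_i$, given $\mathcal L(A)$ and all other labels. An estimator gets at most $2n^2L^y$ of the ordered products $y_iy_{i'}$ wrong. It errs on each with probability at least $e_i$. Hence
$$\mathbb EL^y\ge\frac1{4n}\sum_ie_i.\tag{B.1}$$

*Removing the signal from the other rows.* Put $\bar\alpha=(\alpha+\beta)/2$ and $\gamma=\sqrt{\lambda/(2-\lambda)}\in(0,1)$. Then $P_{ij}=\bar\alpha(1+\gamma^2y_iz_j)$.

Generate $A$ as follows. Let $\mathcal S$ contain each off-diagonal position independently with probability $\gamma$. Entries in $\mathcal S$ have mean $\bar\alpha(1+\gamma y_iz_j)$, and the other off-diagonal entries have mean $\bar\alpha$.

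Let $\mathcal S_i$ be the part of $\mathcal S$ in row $i$, and let $a$ be the vector of entries there. Let $O$ be the sketch of $A$ after zeroing the entries in $\mathcal S\setminus\mathcal S_i$.

Reveal $\mathcal S$ and the entries in $\mathcal S\setminus\mathcal S_i$. By linearity, observing $\mathcal L(A)$ is now equivalent to observing $O$. Given $\mathcal S$ and the other labels, the revealed entries are independent of $(y_i,O)$. The law of $O$ depends only on $\mathcal S$ and $y_iz$; call it $Q_{y_iz}$.

Put $Q_0=\mathbb E_zQ_z$ and $F_o(z)=\log(Q_z(o)/Q_0(o))$. By (F4) and Jensen's inequality,
$$e_i\ge\frac14\,\mathbb E\Big(\sum_o\sqrt{Q_z(o)Q_{-z}(o)}\Big)^2\ge\frac14\exp\big\{2\,\mathbb E_{\mathcal S}\,\mathbb E_{o\sim Q_0}\,\mathbb E_zF_o(z)\big\},$$
where $z$ is uniform and independent of $o$.

*Bounding the error by mutual information.* From now on, take $y_i=1$. After averaging over $z$, the entries of $a$ are independent $\mathrm{Bernoulli}(\bar\alpha)$ variables. Relative to this law, the density of $a$ given $z$ has the form $\exp\sum_j\{\chi(a_j)+z_j\zeta(a_j)\}$, where $|\zeta(1)|\le C_\lambda$ and $|\zeta(0)|\le C\alpha$. Therefore
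$$F_o(z)=\log\mathbb E\Big[\exp\sum_j\{\chi(a_j)+z_j\zeta(a_j)\}\ \Big|\ O=o,\ \mathcal S\Big],$$
with the expectation taken over $a$ under the averaged law. This formula extends $F_o$ to a convex function on $\mathbb R^n$.

The posterior density of $z$ given $O=o$ is $e^{F_o}$. So Lemma 5 gives
$$e_i\ge\tfrac14e^{-4G_i},\qquad G_i=\mathbb E\|\nabla F_O(z)\|_2^2,\tag{B.2}$$
where $(\mathcal S,z,O)$ has its joint law.

For $(i,j)\in\mathcal S_i$, put $q_j=\bar\alpha(1+\gamma z_j)\le2\alpha$ and $u_j=\mathbb P(a_j=1\mid O,z,\mathcal S)$. Then
$$|\partial_jF_O(z)|=|(1-u_j)\zeta(0)+u_j\zeta(1)|\le C_\lambda(\alpha+|u_j-q_j|).$$
The other derivatives vanish. By (F5), $(u_j-q_j)^2\le2\,\mathrm{kl}(u_j,q_j)/\log(1/\alpha)$.

Write $\mathrm{MI}$ for mutual information. Given $\mathcal S$, the $a_j$ are conditionally independent given $z$, and $z\to a\to O$ is a Markov chain. Thus
$$\mathbb E\sum_j\mathrm{kl}(u_j,q_j)\le\mathrm{MI}(a;O\mid z,\mathcal S)\le\mathrm{MI}(a;O\mid\mathcal S)=:H_i.$$
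It follows that
$$G_i\le C_\lambda\{n\alpha^2+H_i/\log(1/\alpha)\}.\tag{B.3}$$

*Summing over rows.* Let $A^\circ$ have independent $\mathrm{Bernoulli}(\bar\alpha)$ off-diagonal entries. For a set $U$ of positions, put $f(U)=\mathrm{MI}(A^\circ_U;\mathcal L(A^\circ))\in[0,nb]$. By linearity and the chain rule, $H_i=\mathbb E\{f(\mathcal S)-f(\mathcal S\setminus\mathcal S_i)\}$.

For a position $e\notin U$, independence gives
$$f(U\cup e)-f(U)=\mathrm{MI}(A_e^\circ;\mathcal L(A^\circ),A_U^\circ),$$
which is nondecreasing in $U$. Using this twice,
$$\sum_iH_i\le\mathbb E\sum_{e\in\mathcal S}\{f(\mathcal S)-f(\mathcal S\setminus e)\}=\frac\gamma{1-\gamma}\,\mathbb E\sum_{e\notin\mathcal S}\{f(\mathcal S\cup e)-f(\mathcal S)\}\le\frac{\gamma\,nb}{1-\gamma}.$$
Combine this with (B.1)–(B.3), and apply Jensen's inequality to the average over $i$. ∎

### B.2 Proof of Theorem 5

*Reduction to a test.* Enlarge the model by drawing $A_{ii}\sim\mathrm{Bernoulli}(P_{ii})$ as well. Before running the scheme, permute the rows and the columns independently and uniformly, and hide the new diagonal. The bounds on risk and budget are preserved, and the scheme now treats rows and columns symmetrically.

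Fix a labeling $g$ with the reference sizes, a row $i\in G_k^y$, and $k'\ne k$. Let $g'$ move row $i$ to cluster $k'$. Put $R^y=\sup_{\mathcal P}\mathbb EL^y$. Let $\mathcal F$ be the event that the estimated cluster of $i$ contains more than half of $G_k^y\setminus\{i\}$.

Align the estimated labels optimally, breaking ties at random. Under either labeling, symmetry shows that $i$ is misclustered with probability at most $nR^y/n^y_{\min}$. By Markov's inequality, at least $(n_k^y-1)/2$ rows are misclustered with probability at most $4nR^y/n^y_{\min}$. If neither happens, then $\mathcal F$ holds under $g$ and fails under $g'$. Hence
$$\mathbb P_g(\mathcal F^c)+\mathbb P_{g'}(\mathcal F)\le10nR^y/n^y_{\min}.\tag{B.4}$$

*Part (1).* Let $x_{kl}$ be the probability under $g$ that a given entry of block $(k,l)$ is inspected. This $x$ is feasible in (3.3). By the chain rule, the relative entropy between the transcripts under $g$ and $g'$ is $\sum_ln_l^zx_{kl}\mathrm{kl}(B_{kl},B_{k'l})$. Choose the minimizing pair $k,k'$. Then (B.4) and (F4) give
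$$R^y\ge\frac{n^y_{\min}}{20n}e^{-D^y(x)}.$$
The column bound holds with the same $x$. Since $\min\{D^y(x),D^z(x)\}\le D^*(p)$, part (1) follows.

*Part (2).* Choose $k,k',t^*$ attaining $I^y$, and use the notation of A.1 with $p_0=0$ and exact parameters. If $I^y=0$, take $t^*=1/2$.

Let $M_j$ indicate that $(i,j)$ is inspected. These indicators are exchangeable, independent of $A$, and have mean at most $p$. Put $V=\sum_jM_jW_j$. Let $\mathbb Q$ be the law in which row $i$ has natural parameters $(1-t^*)a_j+t^*b_j$ and everything else is unchanged.

The densities of the observations under $g$ and $g'$, relative to $\mathbb Q$, are
$$\exp\Big\{-\sum_jM_j\varphi_j-t^*V\Big\}\quad\text{and}\quad\exp\Big\{-\sum_jM_j\varphi_j+(1-t^*)V\Big\}.$$
By Jensen's inequality, the left side of (B.4) is at least $\exp\{-pI^y-\mathbb E_{\mathbb Q}|V|\}$.

Put $m_j=\mathbb E_{\mathbb Q}W_j$. Optimality of $t^*$ gives $\sum_jm_j=0$. By exchangeability,
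$$\mathbb E\Big(\sum_jM_jm_j\Big)^2=(\mathbb EM_1-\mathbb EM_1M_2)\sum_jm_j^2\le p\sum_jm_j^2.$$
Therefore $\mathbb E_{\mathbb Q}V^2\le p\sum_j\mathbb E_{\mathbb Q}W_j^2\le CpS\le CpI^y$, which proves part (2). ∎

## Appendix C. Auxiliary results

**(F1)** (Halko et al., 2011, Theorems 1.1 and 9.2.) Let $X$ be $m\times n$ with $m\le n$, let $k\ge2$, and let $\Omega$ be Gaussian with $k+2\le m$ columns. If $Q$ is an orthonormal basis for the range of $(XX^\top)^qX\Omega$, then
$$\mathbb E\|X-QQ^\top X\|_2^{2q+1}\le5n\,\sigma_{k+1}(X)^{2q+1}.$$
By Markov's inequality, the error is at most $2\sigma_{k+1}(X)$ with probability at least $1-5n2^{-2q-1}$. If $m<k+2$, the error is zero almost surely.

**(F2)** (Lattanzi and Sohler, 2019.) For $n$ points in $\mathbb R^d$, $k$-means++ with local search has expected cost within an absolute constant factor of the optimum, and runs in time $nd\operatorname{poly}(k)$. The best of $C\log n$ runs is thus a constant-factor approximation with probability at least $1-n^{-\nu-2}$.

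**(F3)** (Le et al., 2017, Theorem 2.1.) Consider a graph on $n$ vertices with independent edges of probabilities $p_{ij}$. Let $d=n\max p_{ij}$ and $r\ge1$. With probability at least $1-n^{-r}$, the following holds. If the edges incident to any set of at most $10n/d$ vertices are down-weighted, and the resulting matrix $A'$ has maximal degree $d'$, then $\|A'-\mathbb EA\|_2\le Cr^{3/2}(\sqrt d+\sqrt{d'})$.

**(F4)** (Tsybakov, 2009, Lemmas 2.3 and 2.6.) For probability measures $P,P'$,
$$\int\min(dP,dP')\ge\tfrac12\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

**(F5)** (Ordentlich and Weinberger, 2005.) For $0<q<1/2$ and $0\le u\le1$,
$$\mathrm{kl}(u,q)\ge\frac{(u-q)^2}{1-2q}\log\frac{1-q}q.$$
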